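# A short proof of efficient kernel learning for quantum many-body states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Gneiting, and Nori [arXiv:2304.04353] stated that a continuous family of $n$-qubit states with a constant number of parameters can be learned by a positive kernel estimator, to uniform error $\varepsilon$ and with probability $1-\delta$, from $N=\mathrm{poly}(\varepsilon^{-1},n,\log\frac1\delta)$ samples. We give a short proof of this theorem and of its counterpart for observables. For their Fejér estimator, we show deterministically that if the *trace* is uniformly close to one, then every target with the prescribed modulus of continuity is predicted accurately, in any norm. The trace does not involve the unknown states, and a single concentration estimate controls it on the whole parameter space. The proof needs no separation into approximation and generalization errors, no covering of the parameter space, and no union bound. The number of matrix entries or observables disappears from the sample complexity.

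## I. Introduction

Quantum many-body states are expensive to prepare, so one would like to predict them across a phase diagram from examples at a few parameter values. Huang *et al.* [1] gave a rigorous guarantee for gapped ground states depending on $m$ parameters, using $m^{\mathcal O(1/\varepsilon)}$ samples. Geometric locality improves this to a quasi-polynomial dependence on the accuracy [2,3]. For constant $m$, Che, Gneiting, and Nori [4] obtained a polynomial dependence for the uniform error, with positive good kernels (PGKs) and without a spectral gap.

Their argument follows the usual pattern for kernel estimators. The target is compared with its convolution, the convolution is compared with a sample mean, and the failure probabilities are summed over all matrix entries. A further estimate shows that the trace is nearly one.

In this work, we show that the estimate on the trace is the only probabilistic statement needed. In the theory of positive operators of Korovkin [5] and Shisha and Mond [6], the error is governed by a zeroth and a second moment. Here the zeroth moment is the trace. Our observation is that, for the Fejér kernel, *the second moment is bounded by averages of the trace along coordinate lines*, wherever the samples lie. We then control the trace by Parzen's Fourier argument [7].

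## II. Setting and model

As in [4], the parameter space is a cube with periodic boundary conditions. We rescale it to $\mathcal X=\mathbb R^m/\mathbb Z^m$, represent its points $u$ in $[-\frac12,\frac12]^m$, and write $|u|$ for the Euclidean length.

The points $x_1,\dots,x_N$ are drawn independently from a known density $p\ge1/\kappa$, where $m$ and $\kappa$ are constants. For a kernel $K\ge0$, the predicted state and its trace are

$$
\sigma_N(x)=\sum_{i=1}^N w_iK(x-x_i)\rho(x_i),\qquad 
T(x)=\sum_{i=1}^N w_iK(x-x_i),\qquad w_i=\frac1{Np(x_i)}. \tag{1}
$$

For uniform sampling, $\kappa=1$ and $w_i=1/N$, which gives Eq. (1) of [4]. For other densities, $1/p$ is the weight proposed in Appendix B.5 of [4], evaluated here at the sample point. Clearly $\sigma_N(x)$ is positive semidefinite.

Following [4], we call a function $f$ on $\mathcal X$ *$(\varepsilon/4,\eta)$-continuous* if

$$
|x-y|\le\eta\quad\Longrightarrow\quad\|f(x)-f(y)\|\le\varepsilon/4. \tag{2}
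$$

Every continuous function satisfies (2) for some $\eta\in(0,1]$, and our explicit bounds hold for that $\eta$. They are polynomial whenever $\eta^{-1}$ is, as for Lipschitz and Hölder functions. This is the convention of Appendix B.1 of [4], and it cannot be avoided (Appendix D).

## III. Positive good kernels (PGKs)

A family $K_\Lambda$ is a PGK [4] if

1. $0\le K_\Lambda\le\mathrm{poly}(\Lambda)$;
2. $\int_{\mathcal X}K_\Lambda=1$;
3. $\int_{|u|\ge r}K_\Lambda\le c(r)/\Lambda$ for every $r>0$.

We have named the implied constant $c(r)$, and we take it to be polynomial in $r^{-1}$. The theorems of [4] are derived with the Fejér kernel

$$
F_\Lambda(u)=\prod_{j=1}^m\varphi(u_j),\qquad
\varphi(s)=\frac{\sin^2(\pi\Lambda s)}{\Lambda\sin^2(\pi s)}
=\frac1\Lambda\Big|\sum_{l=0}^{\Lambda-1}e^{2\pi\mathrm i ls}\Big|^2. \tag{3}
$$

For a function $g(u)=\sum_{k\in\mathbb Z^m}g_ke^{2\pi\mathrm ik\cdot u}$, put $\|g\|_A=\sum_k|g_k|$. Expanding the square in (3) shows that $\varphi$ has nonnegative Fourier coefficients and constant term one. Also, $|\sin\pi s|\ge2|s|$ for $|s|\le\frac12$. Hence

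$$
\int_0^1\varphi=1,\qquad \|F_\Lambda\|_A=F_\Lambda(0)=\Lambda^m,\qquad 
s^2\varphi(s)\le\frac1{4\Lambda}\quad(|s|\le\tfrac12). \tag{4}
$$

## IV. Results

Let $0<\varepsilon,\delta<1$, and set

$$
K=F_\Lambda,\qquad \Lambda=\Big\lceil\frac m{4\eta^2}\Big\rceil,\qquad
N_*(B)=\kappa^2\Lambda^{2m}\Big(1+\frac B\varepsilon\Big)^2\Big(2+\log\frac1\delta\Big). \tag{5}
$$

The following are Theorems 1 and 2 of [4], with explicit sample sizes.

**Theorem 1 (Learning quantum states).**

**Given:** A family of $n$-qubit states $\rho(x)$ with $(\varepsilon/4,\eta)$-continuous matrix entries, and the training set $\{x_i,\rho(x_i)\}_{i=1}^N$.

**Goal:** With probability at least $1-\delta$, the positive estimator (1) satisfies both

$$
\sup_{x\in\mathcal X}\|\sigma_N(x)-\rho(x)\|_{\ell_\infty}\le\varepsilon
\qquad\text{and}\qquad
\sup_{x\in\mathcal X}|\mathrm{Tr}\,\sigma_N(x)-1|\le\varepsilon, \tag{6}
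$$

where $\|\cdot\|_{\ell_\infty}$ is the largest modulus of an entry.

**Result (Sample complexity):** Any $N\ge N_*(2)$ suffices. For $\eta^{-1}=\mathrm{poly}(\varepsilon^{-1},n)$, this is $N=\mathrm{poly}(\varepsilon^{-1},n,\log\frac1\delta)$.

Next, let $O=\sum_{a=1}^MO_a$ with $M=\mathrm{poly}(n)$. Write $f_O(x)=\mathrm{Tr}[O\rho(x)]$ and $f_a(x)=\mathrm{Tr}[O_a\rho(x)]$, where $|f_a|\le b$ for a constant $b\ge1$. The predictions $\hat f_O$ and $\hat f_a$ are obtained by replacing $\rho$ with $\sigma_N$. By linearity, they use only the sampled expectation values.

**Theorem 2 (Learning quantum-state properties).**

**Given:** The values at $x_1,\dots,x_N$ of either (a) the function $f_O$, or (b) all the functions $f_a$. In each case these functions are $(\varepsilon/4,\eta)$-continuous.

**Goal:** With probability at least $1-\delta$, the trace bound in (6) holds, and

$$
\text{(a)}\ \ \sup_{x}|\hat f_O(x)-f_O(x)|\le\varepsilon,
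\qquad
\text{(b)}\ \ \max_a\,\sup_{x}|\hat f_a(x)-f_a(x)|\le\varepsilon,
$$

respectively.

**Result (Sample complexity):** In case (a), any $N\ge N_*(2bM)$ suffices. For $\eta^{-1}=\mathrm{poly}(\varepsilon^{-1},n)$, this is $\mathrm{poly}(\varepsilon^{-1},n,\log\frac1\delta)$.

In case (b), any $N\ge N_*(2b)$ suffices. For $\eta^{-1}=\mathrm{poly}(\varepsilon^{-1})$, this is $\mathrm{poly}(\varepsilon^{-1},\log\frac1\delta)$, independently of $n$.

A prediction costs $N$ kernel evaluations and $\mathcal O(NM)$ arithmetic operations.

Both theorems are proved in Appendix B. Appendix C extends them, with other polynomials, to the Gaussian kernel of [4] and to every PGK with $\|K_\Lambda\|_A\le\mathrm{poly}(\Lambda)$. For a PGK with no regularity at all, the guarantees hold at each fixed $x$, but their uniform version is false (Appendix D).

## V. Comparison with existing results

For $M$ scalar targets and uniform sampling, the Fejér bound stated in [4] has order $B^4\varepsilon^{-4}\eta^{-4m}\log(2M/\delta)$, where $B/2$ bounds the targets. Equation (5) has order $B^2\varepsilon^{-2}\eta^{-4m}\log(2/\delta)$.

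Our route also avoids two gaps in [4]. The concentration bound in its Appendix B.3 concerns one fixed $x$, so the supremum needs a further argument. Its Appendix B.2 bounds the Fejér tail by $\mathcal O(\Lambda^{-m})$, although the region $|u_1|\ge\eta$ alone has kernel mass of order $\Lambda^{-1}$ for fixed $\eta<\frac12$.

Uniform bounds for related scalar estimators are well known. They are usually obtained from a bias estimate together with a covering argument [8] or empirical-process theory [9]. The closest recent result is that of Gao, Hu, Sun, and Zhou [10] for normalized estimators. It has better exponents than (5). Its proof combines a convolution estimate, a fine partition of the domain, a gradient bound, Bernstein's inequality, and a union bound. Random positive operators are studied in [11], again by separating bias from fluctuation.

The shortest earlier route that we know bounds the fluctuation through empirical Fourier coefficients. It is due to Parzen [7], and was used for regression by Bierens [12] and for Fejér density estimation by Klar, Milošević, and Obradović [13]. That route still needs an approximation theorem for the convolution and a fluctuation bound for each target. We apply it only to the constant function, where there is no bias, and combine it with McDiarmid's inequality in the standard way.

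Inequality (B1) below is the device of Shisha and Mond [6], and the facts (4) are classical. The step that we have not seen elsewhere is (B4), which lets the trace control all targets.

## VI. Conclusion

For the Fejér estimator, approximate preservation of the trace already forces accurate prediction. This reduces the theorems of [4] to one deterministic inequality and one scalar concentration bound.

Since the trace depends only on the parameter points, a training set can be certified before any state is prepared. The same points then serve all targets with the given $B$ and $\eta$. The argument also applies in any norm, including the trace norm, provided that (2) holds in that norm.

## Appendix A: List of symbols

| Symbol | Description |
|---|---|
| $\eta$ | Continuity scale in (2) |
| $B/2$ | Upper bound on the norm of the target |
| $1/\kappa$ | Lower bound on the sampling density |
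| $T$, $V$ | Zeroth moment (trace) and second moment of the estimator |
| $t$ | Tolerance for the trace, $\varepsilon/(B+\varepsilon)$ |
| $\Vert g\Vert_A$ | Sum of the moduli of the Fourier coefficients of $g$ |

## Appendix B: A common proof of Theorems 1 and 2

### 1. Setting and main idea

Let $f$ be an $(\varepsilon/4,\eta)$-continuous function from $\mathcal X$ to any normed space, with $\|f\|\le B/2$ and $B\ge1$. Put

$$
\hat f(x)=\sum_iw_iK(x-x_i)f(x_i),\qquad
V(x)=\sum_iw_iK(x-x_i)\,|x-x_i|^2,\qquad t=\frac{\varepsilon}{B+\varepsilon}.
$$

Lemma 1 shows that the event $\sup|T-1|\le t$ implies accurate prediction. Lemma 2 shows that this event is likely.

### 2. Bounding the prediction error by the trace

**Lemma 1.** *Let $K=F_\Lambda$ with $\Lambda\ge m/(4\eta^2)$, and let the points $x_i$ and the weights $w_i\ge0$ be arbitrary. If $\sup_x|T(x)-1|\le t$, then $\sup_x\|\hat f(x)-f(x)\|\le\varepsilon$.*

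*Proof.* A segment of length $d$ can be cut into $\lceil d/\eta\rceil\le1+d^2/\eta^2$ pieces of length at most $\eta$. Thus (2) gives

$$
\|f(y)-f(x)\|\le\frac\varepsilon4\Big(1+\frac{|x-y|^2}{\eta^2}\Big). \tag{B1}
$$

Insert this into the identity $\hat f(x)-f(x)=\sum_iw_iK(x-x_i)[f(x_i)-f(x)]+[T(x)-1]f(x)$. For any kernel $K\ge0$, we obtain

$$
\|\hat f(x)-f(x)\|\le\frac\varepsilon4\Big(T(x)+\frac{V(x)}{\eta^2}\Big)+\frac B2\,|T(x)-1|. \tag{B2}
$$

Let $e_j$ be the $j$th coordinate vector. By (4),

$$
u_j^2F_\Lambda(u)\le\frac1{4\Lambda}\prod_{l\ne j}\varphi(u_l)=\frac1{4\Lambda}\int_0^1F_\Lambda(u+se_j)\,ds. \tag{B3}
$$

Set $u=x-x_i$, multiply by $w_i$, and sum over $i$ and $j$:

$$
V(x)\le\frac1{4\Lambda}\sum_{j=1}^m\int_0^1T(x+se_j)\,ds\le\eta^2(1+t). \tag{B4}
$$

The right-hand side of (B2) is therefore at most $\frac\varepsilon2(1+t)+\frac B2t=\varepsilon$. ∎

### 3. Bounding the trace

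The only external result needed is McDiarmid's inequality [14], which [4] also uses. Suppose that a function $Z$ of $N$ independent variables changes by at most $\Delta$ when any one variable is changed. Then $Z\le\mathbb EZ+\Delta\sqrt{(N/2)\log(1/\delta)}$ with probability at least $1-\delta$.

**Lemma 2.** *Let $g\ge0$ be the sum of an absolutely convergent Fourier series, and let $x_i,w_i$ be as in Sec. II. With probability at least $1-\delta$,*

$$
Z:=\sup_x\Big|\sum_iw_i\,g(x-x_i)-\int_{\mathcal X}g\,\Big|\le\kappa\|g\|_A\sqrt{\frac{2+\log(1/\delta)}N}.
$$

*Proof.* Let $S_k=\sum_iw_ie^{-2\pi\mathrm ik\cdot x_i}$. Its mean is $1$ for $k=0$ and $0$ otherwise. It is a sum of $N$ independent terms of modulus at most $\kappa/N$, so its variance is at most $\kappa^2/N$. The expression inside the modulus defining $Z$ equals $\sum_kg_ke^{2\pi\mathrm ik\cdot x}(S_k-\mathbb ES_k)$. Hence

$$
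\mathbb EZ\le\sum_k|g_k|\;\mathbb E|S_k-\mathbb ES_k|\le\frac{\kappa\|g\|_A}{\sqrt N}.
$$

Each term $w_ig(x-x_i)$ lies in $[0,\Delta]$ with $\Delta=\kappa\|g\|_A/N$, so changing one sample changes $Z$ by at most $\Delta$. Now apply McDiarmid's inequality, and use $1+\sqrt{y/2}\le\sqrt{2+y}$ with $y=\log(1/\delta)$. ∎

### 4. Polynomial sample complexity

Take $g=F_\Lambda$ and $N\ge N_*(B)$. By (4) and Lemma 2, with probability at least $1-\delta$ we have $\sup|T-1|\le t\le\varepsilon$. This is the required trace bound. On the same event, apply Lemma 1 to the following targets:

- For Theorem 1, take $f=\rho$ with the norm $\|\cdot\|_{\ell_\infty}$ and $B=2$.
- For Theorem 2(a), take $f=f_O$ and $B=2bM$.
- For Theorem 2(b), take $f=(f_1,\dots,f_M)$ with the maximum norm and $B=2b$.

This proves both theorems. ∎

## Appendix C: Other positive good kernels

By (B2), for any nonnegative kernel it suffices to ensure that $|T-1|\le t$ and $V\le\eta^2(1+t)$.

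### 1. General kernels

Let $K=K_\Lambda$ be a continuous PGK with $\|K\|_A<\infty$, and take $\Lambda=\lceil m\,c(\eta/\pi)/\eta^2\rceil$. The function $q(u)=\frac14\sum_j\sin^2(\pi u_j)$ satisfies

$$
|u|^2\le q(u)\le\frac{\pi^2}4|u|^2,\qquad q\le\|q\|_A=\frac m4 .
$$

Thus $\|qK\|_A\le\frac m4\|K\|_A$. Splitting the integral at $|u|=\eta/\pi$ gives $\int qK\le\eta^2/4+m\,c(\eta/\pi)/(4\Lambda)\le\eta^2/2$.

Apply Lemma 2 to $K$ and to $qK$, each with failure probability $\delta/2$. We obtain $|T-1|\le t$ and $V\le\eta^2$ everywhere, as soon as

$$
N\ge\kappa^2\|K\|_A^2\,\max\Big\{1+\frac B\varepsilon,\ \frac m{2\eta^2}\Big\}^2\Big(2+\log\frac2\delta\Big). \tag{C1}
$$

Both theorems therefore hold whenever $\|K_\Lambda\|_A\le\mathrm{poly}(\Lambda)$. This includes every continuous positive-definite PGK, for which $\|K_\Lambda\|_A=K_\Lambda(0)$.

At a fixed $x$, Lemma 2 holds for any bounded measurable $g\ge0$, with $\sup g$ in place of $\|g\|_A$. Indeed, the expected deviation is then at most the standard deviation, which is at most $\kappa\sup g/\sqrt N$. So (C1), with $\sup K$ in place of $\|K\|_A$, gives the pointwise guarantees for every PGK.

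### 2. The Gaussian kernel

The second kernel in [4] is $K(u)=\prod_j\gamma(u_j)$. Here $\gamma(s)=C_he^{-s^2/h}$ on $[-\frac12,\frac12]$ is extended periodically, $h\le1$, and $C_h=\mathcal O(h^{-1/2})$ normalizes it. The trace alone again suffices.

Take $h=\eta^2/[D\log(2/\eta)]$, with $D$ large enough in terms of $m$. Distinguishing whether $|u|^2\le\eta^2/2$ gives

$$
|u|^2K(u)\le\frac{\eta^2}2K(u)+\frac m4C_h^m\Big(\frac\eta2\Big)^{D/2}\le\frac{\eta^2}2\,[K(u)+1].
$$

Since $\sum_iw_i=\int T$, it follows that $V\le\eta^2\sup T$, which replaces (B4).

The function $\gamma$ is continuous on the circle, and $\gamma'$ has total variation $\mathcal O(1/h)$. Integration by parts gives $|\gamma_k|\le\min\{1,\mathcal O(h^{-1}k^{-2})\}$, so $\|K\|_A=\mathcal O(h^{-m/2})$. By Lemma 2, it suffices to take

$$
N=\mathcal O\Big(\kappa^2B^2\varepsilon^{-2}\eta^{-2m}\log^m\frac2\eta\,\log\frac2\delta\Big).
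$$

This has the same powers of $B$, $\varepsilon$, and $\eta$ as the Gaussian bound stated in [4].

## Appendix D: Why the standing assumptions are needed

*Continuity scale and sampling density.* Let $\varepsilon<\frac12$, $\delta<\frac14$, and $r=4\eta/\varepsilon\le\frac12$, and put $\beta(x)=\max\{0,1-|x|/r\}$. The one-qubit families $|0\rangle\langle0|$ and $(1-\beta)|0\rangle\langle0|+\beta|1\rangle\langle1|$ both satisfy (2), and they are at distance one at $x=0$.

Let $P$ be the sampling probability of the ball $|x|<r$. If $NP\le\frac12$, the two training sets coincide with probability at least $\frac12$. Any learner then fails on one of the families with probability at least $\frac14$. Hence $N>1/(2P)$ is necessary, so some lower bound on the sampling mass is required. For uniform sampling this gives $N>\frac12(\varepsilon/8\eta)^m$, so a polynomial sample size requires a polynomial $\eta^{-1}$.

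*Position of the weight.* Suppose that the factor $1/p$ were evaluated at $x-x_i$ instead of $x_i$. The mean trace would be $\int F_\Lambda(u)\,p(x-u)/p(u)\,du$. For continuous $p$, this tends to $p(x)/p(0)$ rather than to one.

*Regularity of the kernel.* Let $E\subset\mathcal X$ be a countable intersection of dense open sets whose measures tend to zero. Changing $F_\Lambda$ to zero on the null set $E$ preserves the three PGK conditions. However, for every sample, Baire's theorem gives a point $x\in\bigcap_i(x_i+E)$, and there $\sigma_N(x)=0$. The three conditions alone therefore cannot imply (6).
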